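# From Quadratic to Linear Time: Sharp Excess Risk Bounds for Stochastic Compositional Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

SCGD and SCSC are two basic algorithms for stochastic compositional optimization. We study how many iterations they need to learn from $n$ outer and $m$ inner examples. Put $N=\min(n,m)$. For convex problems, Yang, Wei, Yang and Ying proved the dimension-free excess risk $O(N^{-1/2})$ after $\max(n,m)^{7/2}$ iterations of SCGD or $\max(n,m)^{5/2}$ iterations of SCSC, and asked whether linear time is possible.

We show that the answer depends on the smoothness of the individual layers. Under their hypotheses the iteration complexity of both algorithms is $\Theta(N^2)$, and the lower bound holds for every deterministic step-size schedule in $[0,1]$. With Lipschitz inner Jacobians, a periodic schedule needs only $O(N^{3/2})$ iterations. With four bounded derivatives and no constraint, SCSC needs only $O(N)$. For strongly convex problems, under the original hypotheses, both algorithms attain the optimal excess risk $O(1/n+1/m)$ in $O(N)$ iterations. All upper bounds are dimension-free, contain no logarithms, and leave the update rules unchanged.

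## 1 Introduction

Stochastic compositional optimization (SCO) is the problem

$$\min_{x\in\mathcal X}\ F(x)=\mathbb E_\nu\big[f_\nu\big(\mathbb E_\omega[g_\omega(x)]\big)\big],\tag{1}$$

where $\mathcal X\subseteq\mathbb R^p$ is closed and convex, and $f_\nu:\mathbb R^d\to\mathbb R$ and $g_\omega:\mathbb R^p\to\mathbb R^d$ are differentiable. Examples include policy evaluation, risk-averse portfolio selection and AUC maximization.

One example does not give an unbiased gradient of (1). SCGD (Wang, Fang and Liu, 2017) and SCSC (Chen, Sun and Yin, 2021) therefore keep a running estimate of the inner mean. Yang et al. (2024) gave the first excess risk bounds for these methods when they sample with replacement from a training set. Their iteration counts far exceed the linear count of ordinary SGD (Hardt, Recht and Singer, 2016), and they left linear time as an open problem.

**Our Contributions.**

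- Under the convex hypotheses of Yang et al., both algorithms reach excess risk $O(N^{-1/2})$ in $O(N^2)$ iterations. For $n=m$ we prove a matching lower bound over all deterministic schedules and averaging weights. The open problem thus has a negative answer under the original hypotheses.
- The lower bound uses rapidly varying inner Jacobians. If these are Lipschitz, restarting the running average gives $O(N^{3/2})$ iterations for both algorithms.
- For unconstrained problems with four bounded derivatives, the open problem has a positive answer for SCSC. The same holds for SCGD when the inner maps are affine.
- Under the strongly convex hypotheses of Yang et al., both algorithms have excess risk $O(1/T+1/n+1/m)$ after $T$ iterations. The earlier rate was $O(N^{-1/2})$ and needed superlinear time.

### 1.1 Related Work

**Stochastic Compositional Optimization.** With fresh samples, optimal rates are known for other algorithms under layerwise convexity (Zhang and Lan, 2020) or smoothness of each layer (Jiang et al., 2022). Shen and Chen (2022) and Huang et al. (2024) obtain $1/T$ rates, the latter up to logarithms, for coupled stochastic approximation under strong monotonicity. These are the closest predecessors of our Theorem 6.

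Hu et al. (2020) view a biased minibatch gradient as an unbiased gradient of a convex surrogate. We use this idea, and our Schedule I closely resembles their method. Surrogates also appear in the stability analysis of Zeng, Lei and Ying (2026).

**Algorithmic Stability and Generalization.** Our starting point is Yang et al. (2024), who build on Bousquet and Elisseeff (2002) and Hardt et al. (2016). Pan et al. (2024) obtain the iteration exponents $5/2$ and $7/6$ for STORM-type compositional methods. Chen, Chen and Gu (2024) refine the generalization bounds for SCGD and SCSC and treat derivative-free versions. Our comparison of trajectories follows Bassily et al. (2020). Lei and Ying (2020) also use smoothness to bound generalization gaps through squared distances.

**Lower Bounds.** We use the unseen-coordinate construction of Shalev-Shwartz et al. (2010). Storing the sample in the iterate is a device from nonsmooth convex optimization (Koren et al., 2022; Schliserman, Sherman and Koren, 2024; Vansover-Hager, Koren and Livni, 2025). In our instance every empirical risk is a convex quadratic. The difficulty comes from terms that cancel in the composition but not in the updates.

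**Organization of the Paper.** Section 2 gives the setting and a generalization inequality. Section 3 states the main results, and Section 4 concludes. The appendices contain the proofs.

## 2 Problem Setting

**Target of Generalization Analysis.** The sample $S$ consists of independent draws $\nu_1,\dots,\nu_n$ and $\omega_1,\dots,\omega_m$, with $N=\min(n,m)\ge2$. Write

$$f_S=\frac1n\sum_i f_{\nu_i},\qquad g_S=\frac1m\sum_j g_{\omega_j},\qquad F_S=f_S\circ g_S .$$

Let $x_*$ and $x_*^S$ minimize $F$ and $F_S$ over $\mathcal X$, and put $\mathcal E(x)=F_S(x)-F_S(x_*^S)$. Jacobians are $p\times d$ matrices with the operator norm. The symbols $C$ and $\lesssim$ hide only the constants named in the assumptions.

**Assumption 1.** Each $f_\nu$ is $L_f$-Lipschitz and each $g_\omega$ is $L_g$-Lipschitz.

**Assumption 2.**

1. For all $S$ and $x\in\mathcal X$, $\frac1m\sum_j\|g_{\omega_j}(x)-g_S(x)\|^2\le V_g$.
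2. Each $\nabla f_\nu$ is $C_f$-Lipschitz.
3. For all $S$, both $F_S$ and $\frac L2\|\cdot\|^2-F_S$ are convex on $\mathcal X$.
4. Almost surely, $\|x_0-x_*^S\|\le D$.

*Remark 1.* The hypotheses of Theorem 4 of Yang et al. imply these assumptions. Their versions of items 1 and 3 hold almost surely, which is enough. Indeed, each item defines a closed set of tuples of functions in the separable topology of locally uniform convergence. A closed set of full product measure contains the product of the supports. After discarding null sets of $\nu$ and $\omega$, the items therefore hold for every sample, including samples with repetitions. The same applies to strong convexity.

**Uniform Stability for SCO.** Two samples are *neighbors* if they differ in one inner or one outer example.

**Definition 1.** An algorithm $A$ with values in $\mathcal X$ is *$\varepsilon$-stable* if $\mathbb E_A\|A(S)-A(S')\|^2\le\varepsilon^2$ for all neighbors $S,S'$.

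**Lemma 1** (Yang et al., 2024, Theorem 1, for mean-square stability). Under Assumption 1, an $\varepsilon$-stable algorithm satisfies

$$\mathbb E[F(A(S))-F_S(A(S))]\le5L_fL_g\varepsilon+L_f\Big(m^{-1}\sup_{x\in\mathcal X}\operatorname{Var}_\omega g_\omega(x)\Big)^{1/2}.$$

The next theorem shows that being within distance $N^{-1/4}$ of an $N^{-1/2}$-stable algorithm is enough for the optimal rate.

**Theorem 1.** Under Assumptions 1 and 2, for any algorithm $A$ and any $\varepsilon$-stable algorithm $Z$,

$$\mathbb E[F(A(S))]-F(x_*)\lesssim\mathbb E[\mathcal E(A(S))]+\mathbb E\|A(S)-Z(S)\|^2+\varepsilon+N^{-1/2}.$$

**Optimization Algorithms.** Start from $x_{-1}=x_0\in\mathcal X$ and $y_0\in\mathbb R^d$. For $t=0,\dots,T-1$, draw independent uniform indices $i_t\in[n]$ and $j_t\in[m]$, and set

$$\begin{aligned}
\text{SCGD:}\quad&y_{t+1}=(1-\beta_t)y_t+\beta_tg_{\omega_{j_t}}(x_t),\\
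\text{SCSC:}\quad&y_{t+1}=(1-\beta_t)\big(y_t-g_{\omega_{j_t}}(x_{t-1})\big)+g_{\omega_{j_t}}(x_t),\\
\text{both:}\quad&x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_tG_t),\qquad G_t=\nabla g_{\omega_{j_t}}(x_t)\nabla f_{\nu_{i_t}}(y_{t+1}).
\end{aligned}$$

This is Algorithm 1 of Yang et al. We choose only its inputs $T$, $(\eta_t)$, $(\beta_t)$ and the output weights.

## 3 Stability and Generalization

Two of our results use additional smoothness.

**Assumption 3.** Each $\nabla g_\omega$ is $L_J$-Lipschitz on $\mathcal X$.

**Assumption 4.** $\mathcal X=\mathbb R^p$, and all $f_\nu$ and $g_\omega$ are $C^4$, with derivatives of orders one to four bounded by $L_4$ in operator norm.

*Table 1. Iterations needed for the stated excess risk, up to constants.*

| Setting | Excess risk | SCGD | SCSC |
|---|---|---|---|
| Convex, Yang et al. | $N^{-1/2}$ | $\max(n,m)^{7/2}$ | $\max(n,m)^{5/2}$ |
| Convex, same hypotheses | $N^{-1/2}$ | $N^2$ (tight) | $N^2$ (tight) |
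| Convex, Assumption 3 | $N^{-1/2}$ | $N^{3/2}$ | $N^{3/2}$ |
| Convex, Assumption 4 | $N^{-1/2}$ | $N$ (affine $g_\omega$) | $N$ |
| Strongly convex, Yang et al. | $N^{-1/2}$ | $\max(n,m)^{5/3}$ | $\max(n,m)^{7/6}$ |
| Strongly convex, same hypotheses | $N^{-1}$ | $N$ | $N$ |

### 3.1 Convex Setting

Let $B=\lceil\sqrt N\rceil$ and $A(S)=\frac1T\sum_{t=1}^Tx_t$. Time is divided into equal blocks, and $k=1,2,\dots$ is the position of step $t$ in its block. Assumptions 1 and 2 hold throughout.

- **Schedule I** (either update). There are $B^3$ blocks of length $B$, with $\beta_t=1/k$ and $\eta_t=B^{-2}\mathbf 1\{k=B\}$.
- **Schedule II** (either update, under Assumption 3). There are $B^2$ blocks of length $B$, with $\beta_t=1/k$ and $\eta_t=k/B^3$.
- **Schedule III** (SCSC, or SCGD with affine $g_\omega$, under Assumption 4). There are $B$ blocks of length $2B$. For $k\le B$ take $\beta_t=1/k$ and $\eta_t=0$. For $k>B$ take $\beta_t=0$ and $\eta_t=1/(LB)$.

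**Stability Results.**

**Theorem 2 (Stability, Convex).**

(a) For Schedules I and II there is a deterministic $O(N^{-1/2})$-stable algorithm $Z$ with $\mathbb E_A\|A(S)-Z(S)\|^2\lesssim N^{-1/2}$ for almost every $S$.

(b) For Schedule III, $A$ itself is $O(N^{-1/2})$-stable.

**Generalization Results.**

**Theorem 3 (Optimization, Convex).** For each schedule, $\mathbb E_A[\mathcal E(A(S))]\lesssim N^{-1/2}$ for almost every $S$.

**Theorem 4 (Excess Risk Bound, Convex).** The bound

$$\mathbb E[F(A(S))]-F(x_*)\lesssim\frac1{\sqrt n}+\frac1{\sqrt m}$$

holds with $T\asymp N^2$ for Schedule I, with $T\asymp N^{3/2}$ for Schedule II, and with $T\asymp N$ for Schedule III.

Without additional assumptions, no schedule improves the exponent $2$.

**Theorem 5 (Lower Bound, Convex).** There are absolute constants $c>0$ and $N_0$ with the following property. Let $n=m=N\ge N_0$, $N^{-1/2}\le\epsilon\le N^{-2/5}$ and $T\le c\epsilon^{-4}$. Fix either update, deterministic $\eta_t,\beta_t\in[0,1]$, and a deterministic convex combination $A(S)=\sum_{t=0}^T\pi_tx_t$. Then there is an instance with

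$$\mathbb E[F(A(S))]-F(x_*)\ge c\epsilon .$$

It satisfies Assumptions 1 and 2 with absolute constants. The diameter of its domain and the values of $g_\omega$ there are bounded by absolute constants, $y_0=0$, and every $f_\nu\circ g_S$ is convex and $1$-smooth.

*Remark 2.* This instance meets all hypotheses of Theorem 4 of Yang et al. Taking $\epsilon$ to be a large multiple of $N^{-1/2}$ shows that any $O(N^{-1/2})$ guarantee under those hypotheses needs $\Omega(N^2)$ iterations. In particular, Assumption 3 cannot simply be dropped from the $N^{3/2}$ bound.

### 3.2 Strongly Convex Setting

Suppose Assumptions 1 and 2 hold and every $F_S$ is $\sigma$-strongly convex on $\mathcal X$. Constants may now depend on $\sigma$. For a sufficiently large constant $\Lambda\ge4$, take

$$\eta_t=\frac4{\sigma(t+2)},\qquad\beta_t=\frac\Lambda{t+\Lambda},\qquad A(S)=\frac2{T(T+1)}\sum_{t<T}(t+1)x_t .$$

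**Theorem 6 (Optimization, Strongly Convex).** Both updates satisfy $\mathbb E_A[\mathcal E(A(S))]\lesssim1/T$ for all $T\ge1$.

**Theorem 7 (Excess Risk Bound, Strongly Convex).** Both updates satisfy

$$\mathbb E[F(A(S))]-F(x_*)\lesssim\frac1T+\frac1n+\frac1m .$$

*Remark 3.* The earlier rate $N^{-1/2}$ is already reached at $T\asymp\sqrt N$. The statistical rates in Theorems 4 and 7 are optimal. Taking either layer to be the identity gives ordinary stochastic convex optimization with $n$ or $m$ examples, where these are the minimax rates (Nemirovski and Yudin, 1983).

## 4 Conclusion

Under the hypotheses of Yang et al., SCGD and SCSC reach the optimal excess risk in quadratic time for convex problems and in linear time for strongly convex ones. Smoother layers reduce the convex cost to $N^{3/2}$ and then to $N$.

We do not know whether $3/2$ is the best exponent under Assumption 3. Linear time under higher smoothness remains open with constraints, and for SCGD with nonlinear inner maps. Our lower bound uses very high dimension and does not cover data-dependent step sizes.

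## A Technical Lemmas

In trajectory estimates $S$ is fixed, $\mathbb E$ averages over the indices, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $\mathcal F_t$ be generated by the indices drawn before step $t$. Put

$$\delta_t=\|y_{t+1}-g_S(x_t)\|_{L^2},\qquad P_{l,t}=\prod_{l<k\le t}(1-\beta_k),\qquad w_{l,t}=\beta_lP_{l,t}.$$

**Lemma 2.**

(a) On $\mathcal X$, $\|g_\omega-g_{\omega'}\|\le C$. Replacing one outer example changes $\nabla F_S$ by at most $C/n$. Replacing one inner example changes it by at most $C/m$.

(b) For every $\mathcal F_t$-measurable $u\in\mathcal X$,

$$\mathbb E\|x_{t+1}-u\|^2\le\mathbb E\|x_t-u\|^2-2\eta_t\mathbb E\langle x_t-u,\nabla F_S(x_t)\rangle+C\eta_t\delta_t\|x_t-u\|_{L^2}+C\eta_t^2.\tag{2}$$

(c) If nonnegative numbers satisfy $u_t^2\le a+\sum_{l<t}\alpha_lu_l$ for $t\le T$, then $\max_tu_t\le\sqrt a+\sum_{l<T}\alpha_l$.

(d) Let differentiable functions $\phi,\phi'$ have minimizers $u,u'$ on $\mathcal X$, with $\phi$ $\lambda$-strongly convex. Then $\lambda\|u-u'\|\le\|\nabla\phi(u')-\nabla\phi'(u')\|$.

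*Proof.* (a) Apply the variance bound to a sample with $\lfloor m/2\rfloor$ copies of $\omega$ and the rest equal to $\omega'$. This gives $\frac29\|g_\omega-g_{\omega'}\|^2\le V_g$. The other claims follow from $\nabla F_S=\nabla g_S\nabla f_S(g_S)$.

(b) Projection is nonexpansive and $\|G_t\|\le L_fL_g$. Replacing $y_{t+1}$ by $g_S(x_t)$ changes $G_t$ by at most $L_gC_f\delta_t$ in $L^2$ and makes it conditionally unbiased.

(c) The maximum $U$ satisfies $U^2\le a+U\sum\alpha_l$.

(d) Add the two first-order optimality conditions and use strong monotonicity of $\nabla\phi$. ∎

We next define convex surrogates. For $1\le k\le B$, write $m=k\lfloor m/k\rfloor+r$. Draw $k+r$ inner examples from $S$ with replacement. Form $\tilde S$ by repeating each of the first $k$ draws $\lfloor m/k\rfloor$ times, including the other $r$ once, and keeping the outer examples. Set $H_k=\mathbb EF_{\tilde S}$.

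**Lemma 3.** The function $H_k$ is convex, with $\|\nabla H_k\|\le L_fL_g$. Its gradient changes by at most $C/N$ between neighbors. On $\mathcal X$,

$$|H_k-F_S|\lesssim1/k,\qquad\|\nabla H_k-\nabla F_S\|\lesssim k^{-1/2}.$$

If $\hat g$ averages the inner maps of $k$ independent draws and $j$ is the last draw, then for fixed $x\in\mathcal X$,

$$\big\|\mathbb E[\nabla g_{\omega_j}(x)\nabla f_S(\hat g(x))]-\nabla H_k(x)\big\|\lesssim\sqrt k/m\lesssim B^{-3/2}.\tag{3}$$

*Proof.* Convexity and the gradient bound hold for each $F_{\tilde S}$. A given inner example occurs in $\tilde S$ once on average, so Lemma 2(a) bounds the change between neighbors.

The map $g_{\tilde S}$ is an average of independent draws with weights at most $1/k$. Its value has mean $g_S$ and variance at most $V_g/k$, and its Jacobian has mean $\nabla g_S$. Smoothness of $f_S$ gives both approximation bounds.

By exchangeability, the expectation in (3) is $\mathbb E[\nabla\hat g\,\nabla f_S(\hat g)]$. This equals $\nabla H_k$ if $r=0$. Otherwise $g_{\tilde S}=\hat g+\frac rm(g'-\hat g)$, where $g'$ averages the last $r$ draws. Since $\mathbb E[\nabla g'-\nabla\hat g]=0$, the difference is, up to sign,

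$$\mathbb E\big[\nabla g_{\tilde S}\big(\nabla f_S(g_{\tilde S})-\nabla f_S(\hat g)\big)\big]+\frac rm\mathbb E\big[(\nabla g'-\nabla\hat g)\big(\nabla f_S(\hat g)-\nabla f_S(g_S)\big)\big].$$

Its norm is $\lesssim\frac rm(r^{-1/2}+k^{-1/2})\lesssim\sqrt k/m$. ∎

## B Proof for Section 2

*Proof of Theorem 1.* Let $\bar F=\mathbb E_SF_S$. Smoothness of the outer functions and Lemma 2(a) give

$$\sup_{\mathcal X}|\bar F-F|\lesssim1/m.\tag{4}$$

Define

$$W(S)=\arg\min_{x\in\mathcal X}\ \{F_S(x)-\bar F(x)+L\|x-Z(S)\|^2\}.$$

The objective is $L$-strongly convex by item 3 of Assumption 2. By Lemma 2(a,d), $W$ is $(2\varepsilon+C/N)$-stable. Comparing the objective at $W$ and at $A$ gives

$$\bar F(A)-F_S(A)\le\bar F(W)-F_S(W)+L\|A-Z\|^2.$$

By Lemma 1 and (4), $\mathbb E[\bar F(W)-F_S(W)]\lesssim\varepsilon+N^{-1/2}$. Finally, $\mathbb EF_S(x_*^S)\le\bar F(x_*)\le F(x_*)+C/m$. Adding these bounds proves the theorem. ∎

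## C Proof for the Convex Setting

### C.1 Stability

We begin with Schedules I and II. Let $h\le1/B$ be the sum of the step sizes in one block. Both schedules satisfy

$$\tau:=\sum_t\eta_t\asymp B,\qquad\sum_t\eta_t^2\le\frac1B,\qquad\sum_t\frac{\eta_t}k=1,\qquad\sum_{t\in\text{block}}\frac{\eta_t}{\sqrt k}\le\frac{2h}{\sqrt B}.\tag{5}$$

For $t$ in block $b\ge0$, let $o=bB$ be the start of the block, and put

$$\hat y_{t+1}=\frac1k\sum_{l=o}^tg_{\omega_{j_l}}(x_o),\qquad R_b=\max_{o\le t<o+B}\|x_t-x_o\|_{L^2},\qquad\rho_b=R_b+B^{-3/2}.$$

**Lemma 4.** We have $\|y_{t+1}-\hat y_{t+1}\|_{L^2}\lesssim\rho_b$ and $h\sum_b\rho_b\lesssim B^{-1/2}$.

*Proof.* For Schedule I, $R_b=0$ and $y_{t+1}=\hat y_{t+1}$, so both claims hold. Consider Schedule II, where $h\asymp1/B$.

For SCGD the first claim follows from Lipschitz continuity. For SCSC, number the iterates and inner maps of the block as $x^{(l)}$ and $g^{(l)}$, $l\ge1$. Put $\psi_l(x)=g^{(l)}(x)-g^{(l)}(x_o)$. The update gives

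$$k(y_{t+1}-\hat y_{t+1})=\sum_{l=1}^k\big[l\psi_l(x^{(l)})-(l-1)\psi_l(x^{(l-1)})\big].$$

The conditional means of the summands telescope to $k(g_S(x_t)-g_S(x_o))$. Each summand has $L^2$ norm $\lesssim R_b+kB^{-2}$. Orthogonality of martingale differences yields

$$\|y_{t+1}-\hat y_{t+1}\|_{L^2}\lesssim R_b+k^{-1/2}(R_b+kB^{-2})\lesssim\rho_b .$$

Since $R_b\lesssim h$, it also follows that $\delta_t\lesssim k^{-1/2}$.

For the second claim we use the Moreau envelope as a potential, following Davis and Drusvyatskiy (2019). Let

$$M(x)=\min_{u\in\mathcal X}\{F_S(u)+\|u-x\|^2/(2h)\}.$$

Let $\hat x_t$ be the minimizer for $x=x_t$, and let $v_t=(x_t-\hat x_t)/h$. Optimality gives

$$F_S(u)\ge F_S(\hat x_t)+\langle v_t,u-\hat x_t\rangle\qquad(u\in\mathcal X).\tag{6}$$

With convexity, this implies $\langle x_t-\hat x_t,\nabla F_S(x_t)\rangle\ge h\|v_t\|^2$. Apply (2) with $u=\hat x_t$ and use Young's inequality:

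$$\mathbb EM(x_{t+1})\le\mathbb EM(x_t)-\tfrac12\eta_t\mathbb E\|v_t\|^2+C\eta_t\delta_t^2+C\eta_t^2/h .$$

Since $M(x_0)-\inf M\le L_fL_gD$, summing and using (5) gives $\sum_t\eta_t\mathbb E\|v_t\|^2\lesssim1$.

For $b\ge1$, choose $s$ in block $b-1$ minimizing $\|v_s\|_{L^2}$, and call the minimum $V_b$. Then $h\sum_bV_b^2\lesssim1$. From time $s$ to the end of block $b$, put $u_t=\|x_t-\hat x_s\|_{L^2}$. By (2), convexity and (6),

$$u_{t+1}^2\le u_t^2+C\eta_t(V_b+\delta_t)u_t+C\eta_t^2,\qquad u_s=hV_b .$$

Lemma 2(c) gives $R_b\le2\max_t u_t\lesssim hV_b+B^{-3/2}$. There are $B^2$ blocks and $R_0\lesssim1/B$, so $\sum_b\rho_b^2\lesssim1/B$. Cauchy–Schwarz finishes the proof. ∎

**Lemma 5.** For every nonrandom $u\in\mathcal X$,

$$\mathbb E\langle u-x_t,G_t-\nabla H_k(x_t)\rangle\lesssim\rho_b\big(\|x_t-u\|_{L^2}+k^{-1/2}\big).$$

*Proof.* Let $X=\nabla g_{\omega_{j_t}}(x_o)\nabla f_{\nu_{i_t}}(\hat y_{t+1})-\nabla H_k(x_o)$. For Schedule I, $G_t-\nabla H_k(x_t)=X$. For Schedule II, Assumption 3 makes $\nabla H_k$ Lipschitz, and by Lemma 4 the two differ by $O(\rho_b)$ in $L^2$.

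By (3), $\|\mathbb E[X\mid\mathcal F_o]\|\lesssim B^{-3/2}$. Replacing $\hat y_{t+1}$ by $g_S(x_o)$ and using Lemma 3 gives $\|\mathbb E[X\mid\mathcal F_t]\|_{L^2}\lesssim k^{-1/2}$. Split $u-x_t=(u-x_o)+(x_o-x_t)$, and condition the two parts on $\mathcal F_o$ and $\mathcal F_t$ respectively. Then

$$\mathbb E\langle u-x_t,X\rangle\lesssim(\|x_t-u\|_{L^2}+R_b)B^{-3/2}+R_bk^{-1/2},$$

which proves the claim. ∎

*Proof of Theorem 2(a).* Define $z_0=x_0$ and

$$z_{t+1}=\arg\min_{z\in\mathcal X}\{\eta_tH_k(z)+\tfrac12\|z-z_t\|^2\},\qquad Z(S)=\frac1\tau\sum_{t<T}\eta_tz_t .$$

For neighbors, Lemmas 2(d) and 3 give $\|z_{t+1}-z'_{t+1}\|\le\|z_t-z'_t\|+C\eta_t/N$. Hence $Z$ is $O(B/N)$-stable.

We have $z_{t+1}=\Pi_{\mathcal X}(z_t-\eta_t\nabla H_k(z_{t+1}))$, so $\|z_{t+1}-z_t\|\lesssim\eta_t$. Monotonicity of $\nabla H_k$ then gives

$$\langle x_t-z_t,\nabla H_k(x_t)-\nabla H_k(z_{t+1})\rangle\ge-C\eta_t .$$

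Put $u_t=\|x_t-z_t\|_{L^2}$. Nonexpansiveness of the projection and Lemma 5 yield

$$u_{t+1}^2\le u_t^2+C\eta_t\rho_b(u_t+k^{-1/2})+C\eta_t^2 .$$

By (5) and Lemma 4,

$$\sum_t\eta_t\rho_b\lesssim B^{-1/2},\qquad\sum_t\big(\eta_t\rho_bk^{-1/2}+\eta_t^2\big)\lesssim B^{-1}.\tag{7}$$

Lemma 2(c) gives $\max_tu_t^2\lesssim1/B$.

Let $\tilde A=\tau^{-1}\sum_{t<T}\eta_tx_t$. Both $A(S)$ and $\tilde A$ are within $L_fL_gh$ of the average of the block starting points. Thus $\|A(S)-\tilde A\|\lesssim1/B$, and Jensen's inequality gives $\mathbb E\|A-Z\|^2\lesssim1/B$. ∎

We turn to Schedule III, with $\eta=1/(LB)$. Each block begins by erasing $y$. For a block started at $x$, let $\Psi_k(x)$ be the iterate after $k$ steps of its second half, $0\le k\le B$.

For SCSC, let $\bar\Psi_k(x)$ be the result of $k$ gradient steps of size $\eta$ on $F_S$. For SCGD with affine inner maps, let $\bar\Psi_k(x)=x-k\eta\nabla F_S(x)$. Since $0\preceq\nabla^2F_S\preceq LI$, the map $\bar\Psi_k$ is nonexpansive in both cases.

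**Lemma 6.**

(a) Let $\Psi'_k$ use the same indices on a neighbor of $S$, and let $Q$ count the draws of the changed example in the block. Then $\|\Psi_k(x)-\Psi'_k(x')\|\lesssim\|x-x'\|+Q/B$. For identical samples this holds with $Q=0$.

(b) $\|\mathbb E\Psi_k(x)-\bar\Psi_k(x)\|+\mathbb E\|\Psi_k(x)-\bar\Psi_k(x)\|^2\lesssim1/B$.

(c) $\mathbb E\|\Psi_k(x)-\Psi_k(x')\|^2\le(1+C/B)\|x-x'\|^2$.

*Proof.* Reindex the second half of the block by $k=0,\dots,B-1$, so that $x_{-1}=x_0=x$.

(a) Put $\Delta_k=\max_{l\le k}(\|x_l-x'_l\|+\|y_l-y'_l\|)$. The first half of the block gives $\Delta_0\lesssim\|x-x'\|+Q/B$.

Call a step a *hit* if it draws the changed example. At any step of the second half, all increments of $x$ and $y$ are $O(\eta)$. At a step that is not a hit, the two $x$-increments differ by at most $C\eta(\|x_k-x'_k\|+\|y_{k+1}-y'_{k+1}\|)$. The $y$-increments vanish for SCGD. For SCSC, write $g_\omega(x_k)-g_\omega(x_{k-1})$ as an integral of the Jacobian. The two $y$-increments then differ by at most

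$$L_g\|(x_k-x_{k-1})-(x'_k-x'_{k-1})\|+C\eta\Delta_k .$$

Consequently the increments of the two runs differ by at most

$$C\eta\big(\Delta_k+\mathbf 1\{k\text{ or }k-1\text{ is a hit}\}\big).\tag{8}$$

Discrete Gronwall and $B\eta=1/L$ prove (a).

(b), (c) We apply the usual strong and weak error estimates for Euler schemes to the iterate and its derivative together. Let $\theta_k=x_k$ and $\iota=1$ for SCSC. Let $\theta_k=x$ and $\iota=0$ for affine SCGD. Put $e_k=y_k-g_S(\theta_{k-1})$ and $\tilde g_j=g_{\omega_j}-g_S$. In both cases,

$$\begin{aligned}
e_{k+1}&=e_k+\tilde g_{j_k}(\theta_k)-\tilde g_{j_k}(\theta_{k-1}),\\
x_{k+1}&=x_k-\eta\nabla g_{\omega_{j_k}}(\theta_k)\nabla f_{\nu_{i_k}}(g_S(\theta_k)+e_{k+1}).
\end{aligned}$$

Let a dot denote the derivative with respect to $x$ in a fixed unit direction $v$. Set $Y_k=(x_k,\theta_k,e_k)$ and $\Xi_k=(Y_k,\dot Y_k)$. By (8) without hits, $\|\dot Y_k\|\le C$ and $\|\Xi_{k+1}-\Xi_k\|\le C\eta$. Define

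$$\Gamma(\theta,e)=\nabla g_S(\theta)\nabla f_S(g_S(\theta)+e),\qquad b(Y)=(-\Gamma,-\iota\Gamma,0),\qquad\mathbf b(Y,\dot Y)=(b(Y),Db(Y)\dot Y).$$

By Assumption 4, the first two derivatives of $\mathbf b$ are bounded on each convex set $\{\|\dot Y\|\le C\}$. The increments of $e$ and $\dot e$ have conditional mean zero. Replacing $(e_{k+1},\dot e_{k+1})$ by $(e_k,\dot e_k)$ in the other increments costs $O(\eta^2)$. Therefore

$$\mathbb E[\Xi_{k+1}\mid\mathcal F_k]=\Xi_k+\eta\mathbf b(\Xi_k)+O(\eta^2).$$

The pair $(e_0,\dot e_0)$ is an average of $B$ independent, bounded, centered vectors. So $\Xi_0$ has mean $\bar\Xi_0=((x,x,0),(v,v,0))$ and variance $O(1/B)$.

Let $\bar\Xi_{k+1}=\bar\Xi_k+\eta\mathbf b(\bar\Xi_k)$. Its $e$ and $\dot e$ components vanish. Its $x$ and $\dot x$ components are $\bar\Psi_k(x)$ and $D\bar\Psi_k(x)v$, and the latter has norm at most one.

Put $s_k=\mathbb E\|\Xi_k-\bar\Xi_k\|^2$ and $d_k=\|\mathbb E\Xi_k-\bar\Xi_k\|$. The conditional variance decomposition and Taylor's formula at $\bar\Xi_k$ give, respectively,

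$$s_{k+1}\le(1+C\eta)s_k+C\eta^2,\qquad d_{k+1}\le(1+C\eta)d_k+C\eta s_k+C\eta^2 .$$

Thus $s_k+d_k\lesssim1/B$, which proves (b). Moreover,

$$\mathbb E\|D\Psi_k(x)v\|^2\le1+2d_k+s_k\le1+C/B .$$

Integrating along the segment from $x'$ to $x$ and using Jensen's inequality proves (c). ∎

*Proof of Theorem 2(b).* The count $Q$ is binomial with mean at most $2B/N$, so $\mathbb EQ+\mathbb EQ^2\lesssim1/B$. Insert $\Psi_k(x')$, expand the square, and use Lemma 6(a,c):

$$\begin{aligned}
\mathbb E\|\Psi_k(x)-\Psi'_k(x')\|^2&\le(1+C/B)\|x-x'\|^2+C\|x-x'\|B^{-2}+CB^{-3}\\
&\le(1+C'/B)\|x-x'\|^2+C'B^{-3}.
\end{aligned}$$

Iterating over the $B$ independent blocks gives $\mathbb E\|x_t-x'_t\|^2\lesssim B^{-2}$ for all $t$. The same bound holds for the averages. ∎

### C.2 Optimization

*Proof of Theorem 3.* For Schedules I and II, Lemma 3 gives

$$\langle x_t-x_*^S,\nabla H_k(x_t)\rangle\ge\mathcal E(x_t)-C/k .$$

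With $u_t=\|x_t-x_*^S\|_{L^2}$, Lemma 5 yields

$$u_{t+1}^2+2\eta_t\mathbb E\mathcal E(x_t)\le u_t^2+C\eta_t\rho_b(u_t+k^{-1/2})+C\eta_t/k+C\eta_t^2 .$$

Since $\mathcal E\ge0$, (5), (7) and Lemma 2(c) give $\max_tu_t\lesssim1$. Summing now gives $\sum_t\eta_t\mathbb E\mathcal E(x_t)\lesssim1$. Hence $\mathbb E\mathcal E(\tilde A)\lesssim1/B$. The same holds for $A(S)$, because $\|A(S)-\tilde A\|\lesssim1/B$.

For Schedule III, a gradient step $x^+=x-\gamma\nabla F_S(x)$ with $\gamma\le1/L$ does not increase $\mathcal E$, and

$$\|x^+-x_*^S\|^2+2\gamma\mathcal E(x^+)\le\|x-x_*^S\|^2 .$$

Therefore $\|\bar\Psi_B(x)-x_*^S\|^2+\frac2L\mathcal E(\bar\Psi_B(x))\le\|x-x_*^S\|^2$. Lemma 6(b) and smoothness give

$$\mathbb E\mathcal E(\Psi_k(x))\le\mathcal E(\bar\Psi_k(x))+C/B\le\mathcal E(x)+C/B.\tag{9}$$

Let $X_b$ be the starting point of block $b$. Expanding the square around $\bar\Psi_B(X_b)$ and using Lemma 6(b) and (9),

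$$\mathbb E\|X_{b+1}-x_*^S\|^2+\tfrac2L\mathbb E\mathcal E(X_{b+1})\le(1+C/B)\,\mathbb E\|X_b-x_*^S\|^2+C/B .$$

Over $B$ blocks the second moments stay bounded, so $\sum_b\mathbb E\mathcal E(X_b)\lesssim1$. By (9) and convexity, $\mathbb E\mathcal E(A(S))\lesssim1/B$. ∎

### C.3 Excess Generalization

*Proof of Theorem 4.* Insert Theorems 2 and 3 into Theorem 1, taking $Z=A$ for Schedule III. The three iteration counts are $B^4$, $B^3$ and $2B^2$. ∎

### C.4 Lower Bound

We prove Theorem 5. Here $c,C$ are absolute constants and $N$ is large.

The instance has two coordinates that matter for the risk. Progress in the first requires a total step size of order $1/\epsilon$, spent at times when the inner estimate is accurate. The second overfits unless those steps are much smaller and more accurate still. A counting argument then bounds $T$.

Call step $t$ *active* if $\eta_t>0$. Let $t^-$ be the last active step before $t$, or $-1$ if there is none. Let $\mathcal H_t$ be generated by the draws up to and including $t^-$. Then $x_t$ is $\mathcal H_t$-measurable.

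**Step 1: the instance.** Let $\nu$ be a uniform sign. Let $\omega=(s,b)$ be uniform on $\Omega=\{\pm1\}\times\{0,1\}^M$, where $M=2^{N+2}$. Write $\bar\nu,\bar s$ for the sample means of the signs, and $\nu^t,s^t$ for the signs drawn at step $t$. Symbols $e_\bullet$ denote standard basis vectors.

Put $E=\mathbb R\times\mathbb R\times\mathbb R^\Omega$. The variable is $x=(a,z,r,\mu)$, with $\mu=(\mu^1,\mu^2,\mu^3)\in\mathbb R\times\mathbb R^\Omega\times E$. The domain is

$$a\in[0,1],\qquad z\in\mathbb R^M_{\ge0},\ \|z\|\le1,\qquad|r|\le\tfrac18,\qquad\|\mu\|\le12 .$$

Start from $x_0=(1,0,0,0)$ and $y_0=0$. Let $u_\omega(x)=(s,r,e_\omega)\in E$ for SCGD, and $u_\omega(x)=(s,sr,e_\omega)$ for SCSC.

Fix a smooth, odd, strictly increasing, $1$-Lipschitz function $\chi:\mathbb R\to[-5,5]$ that is the identity on $[-4,4]$ and has bounded second derivative. Let it act on each of the three factors of $E$ by $v\mapsto\chi(\|v\|)v/\|v\|$. This action is injective, and its first two derivatives have dimension-free bounds.

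Let $\kappa=1/100$. We will choose $\lambda\in(0,1)$ and a smooth $E$-valued map $\varphi$ with $\|\varphi\|\le1$ and $\|\nabla\varphi\|\le C$. Define

$$\begin{aligned}
\ell_\omega(x)&=\epsilon a+\tfrac12\textstyle\sum_kb_kz_k^2+\tfrac1{64}r^2+\tfrac\lambda2\|\mu\|^2-\lambda\langle\mu^2,e_\omega\rangle,\\
\ell'(x)&=-\tfrac1{256}r-\lambda\mu^1,\\
g_\omega(x)&=\big(\ell_\omega(x)+\langle u_\omega(x),\varphi(x)\rangle,\ \ell'(x),\ a,\ u_\omega(x),\ \varphi(x)\big),\\
f_\nu(y^0,y',y^a,y^u,y^\varphi)&=y^0+\nu y'-\kappa\chi(y^{u,1})^2\chi(y^a)-\langle\chi(y^u),\chi(y^\varphi)\rangle .
\end{aligned}$$

The terms containing $\varphi$ cancel in the composition:

$$f_\nu(g_S(x))=\frac1m\sum_j\ell_{\omega_j}(x)+\nu\ell'(x)-\kappa\bar s^2a .$$

This is a convex $1$-smooth quadratic. All constants in the assumptions are absolute. To make $g_\omega$ globally Lipschitz, precompose it with a rescaled radial $\chi$ that is the identity near $\mathcal X$. The population risk is separable, and

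$$F(x)-F(x_*)\ge\epsilon a+\tfrac14\|z\|^2.\tag{10}$$

Suppose $\varphi$ vanishes at every iterate, as we will arrange. Then $y_t^\varphi=0$. Since $|y^a_{t+1}|\le1$ and $|y^{u,1}_{t+1}|\le1$,

$$G_t=\nabla\ell_{\omega_{j_t}}(x_t)+\nu^t\nabla\ell'(x_t)-\kappa(y^{u,1}_{t+1})^2e_a+\nabla\varphi(x_t)\xi_t,\qquad\xi_t:=u_{\omega_{j_t}}(x_t)-\chi(y^u_{t+1}).$$

We will also arrange that $-\nabla\varphi(x_t)\xi$ has only the following components:

$$\lambda\xi\ \text{ in }\mu^3,\qquad\kappa\mathbf 1\{a_t\le\tfrac12\}\langle v^0_t,\xi\rangle\ \text{ in }a,\qquad\kappa I_t\langle v_t,\xi\rangle\ \text{ in }z_{k_*}.\tag{11}$$

Here $v_t^0,v_t\in\{\pm1\}^2\times\{0\}$, $I_t\in\{0,1\}$ and $k_*$ are specified below. Whatever their values,

$$r_{t+1}=\Big(1-\frac{\eta_t}{32}\Big)r_t+\frac{\eta_t\nu^t}{256},\qquad\mu_{t+1}=(1-\lambda\eta_t)\mu_t+\lambda\eta_t(\nu^t,e_{\omega_{j_t}},\xi_t).$$

These are convex combinations of feasible values, so the projection does not act on them.

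**Step 2: choosing $\lambda$ and $\varphi$.** Call $(\nu^l,e_{\omega_{j_l}},\xi_l)$ the *record* of an active step $l$. Records depend only on the draws and take finitely many values.

For all but finitely many $\lambda$, the vector $\mu_t$ determines the list of earlier records. To see this, note that the coordinates of $\mu_t^2$ sum to $1-\prod_{l<t}(1-\lambda\eta_l)$, which determines the length of the list. Distinct lists of equal length give distinct polynomials in $\lambda$, because the coefficients $\lambda\eta_l\prod_{l<k<t}(1-\lambda\eta_k)$ of the records have distinct degrees. Fix such a $\lambda$.

The point $x_t$ now determines the next active time, $r_{t^-}$, $r_t$ and $y^u_{t^-+1}$. It also determines the set $\hat S_t$ of inner examples that, for some active $l<t$, were drawn at step $l$ or lie in the support of

$$y^{u,3}_{l+1}=\sum_{k\le l}w_{k,l}e_{\omega_{j_k}} .$$

Let $t$ be active. For $i=1,2$,

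$$y^{u,i}_{t+1}=P_{t^-,t}\,y^{u,i}_{t^-+1}+\theta^i,\qquad|\theta^i|\le1.\tag{12}$$

Here $\theta^i$ is affine in the signs $s^l$, $t^-<l\le t$, with coefficients determined by the records. Let $\zeta_t(\vartheta)\in\mathbb R^2$ be the conditional mean, given $\mathcal H_t$, of the first two coordinates of $u_{\omega_{j_t}}(x_t)-y^u_{t+1}$ when those signs have mean $\vartheta$. It is determined by the records and is $C$-Lipschitz in $\vartheta$.

Take $v_t^0$ to be the coordinatewise sign of $\zeta_t(0)$, with $\operatorname{sign}0=1$. Set $I_t=1$ exactly when the following hold:

- $\|z_t\|\le\frac12$ and $|\hat S_t|=N$;
- some coordinate $k$ has $b_k=0$ throughout $\hat S_t$.

In that case let $k_*$ be the first such coordinate. Let $v_t$ be the sign of $\zeta_t$ evaluated at the mean of $s$ over $\hat S_t$.

Thus (11) prescribes a matrix $V(x)$ of bounded norm as a function of the current point. Take $V(x)=0$ after the last active step. Run the prescribed recursion on all of the finitely many sequences of draws, and let $\mathcal R$ be the set of visited points. Let $\psi$ be a fixed smooth cutoff, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For small $\rho>0$, put

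$$\varphi(x)=\sum_{x'\in\mathcal R}\psi(\|x-x'\|/\rho)\,V(x')^\top(x-x').$$

The summands have disjoint supports, so $\|\varphi\|\le1$ and $\|\nabla\varphi\|\le C$. On $\mathcal R$ we have $\varphi=0$ and $\nabla\varphi=V$. By induction, the algorithm follows the prescribed recursion.

**Step 3: size of the perturbations.** Call $S$ *regular* if its inner examples are distinct, some coordinate $b_k$ vanishes on all of them, and $|\bar s|,|\bar\nu|\le4/\sqrt N$. This has probability at least $1-N^22^{-M}-e^{-4}-\frac18\ge\frac12$.

Fix a regular $S$. The drawn signs are then independent, and each takes both values with probability at least $\frac14$. A polynomial $X$ of degree at most two in such signs satisfies $\|X\|_{L^4}\le C\|X\|_{L^2}$ (O'Donnell, 2014, Chapter 10). By the Paley–Zygmund inequality, for an absolute $c_0\in(0,1)$,

$$\mathbb P\big(|X|\ge\tfrac12\|X\|_{L^2}\big)\ge c_0.\tag{13}$$

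Put $\gamma_l=\beta_l+\eta_l/32$. For active $t$ define

$$W_t=\Big\{l\le t:\gamma_l>0,\ \sum_{l<k\le t}\gamma_k\le\tfrac14\Big\},\qquad p_t=\sum_{l\in W_t}\beta_l^2,\qquad q_t^2=\sum_{l\in W_t,\ l<t^-}\gamma_l^2 .$$

Then $P_{l,t}\ge\frac34$ for $l\in W_t$, $\sum_{l\in W_t}\eta_l\le9$, and $q_t\le C$. Let $d_t=\min(1,\|\zeta_t(\bar s)\|)$. We need three facts.

**(i)** We have $\mathbb E[\langle v^0_t,\xi_t\rangle\mid\mathcal H_t]\ge d_t-C\epsilon$. If $I_t=1$, then $\mathbb E[\langle v_t,\xi_t\rangle\mid\mathcal H_t]\ge d_t$.

If the first term in (12) has modulus at most $3$, then $\chi$ acts as the identity and $\xi_t^i$ has conditional mean $\zeta_t^i(\bar s)$. Otherwise $\xi_t^i$ has modulus at least $1$ and has the sign of $\zeta_t^i(\vartheta)$ for every $|\vartheta|\le1$. If $I_t=1$, then $\hat S_t$ is the whole inner sample, so $v_t$ uses the true $\bar s$. Using $0$ in its place costs at most $C|\bar s|\le C\epsilon$.

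**(ii)** Each of the events $\{(y^{u,1}_{t+1})^2\ge cp_t\}$ and $\{d_t\ge cq_t\}$ has probability at least $c_0$.

The first claim follows from (13) and $y^{u,1}_{t+1}=\sum_lw_{l,t}s^l$. For the second, the coordinates of $\zeta_t(\bar s)$ are polynomials of degree at most two. It suffices to show $\|\zeta_t(\bar s)\|_{L^2}\ge cq_t$.

In the first coordinate, $s^l$ has coefficient $-w_{l,t}$ for $l\le t^-$. This accounts for the terms $\beta_l^2$ in $q_t^2$.

For SCGD, the second coordinate is $\sum_{l<t}P_{l,t}(r_{l+1}-r_l)$, which is linear in the outer signs. For $l\in W_t\setminus\{t\}$, the coefficient of $\nu^l$ is at least

$$\frac{\eta_l}{256}\Big(P_{l,t}-\sum_{l<k<t}\frac{\eta_k}{32}\Big)\ge\frac{\eta_l}{512}.$$

For SCSC, condition on the outer signs. For $k\le t^-$, the coefficient of $s^k$ in $\zeta_t(\bar s)$ is

$$-\big(w_{k,t},\ w_{k,t}r_k+P_{k-1,t}(r_k-r_{k-1})\big).$$

Its norm is at least $cP_{k-1,t}|r_k-r_{k-1}|$. Take $k=l+1$ and use $\mathbb E(r_{l+1}-r_l)^2\ge c\eta_l^2$. In both cases we obtain the terms $\eta_l^2$ in $q_t^2$.

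**(iii)** Suppose $\beta_t\le\frac12$. Let $X=\langle v,\xi_t\rangle+\theta$, where $v\in\{\pm1\}^2\times\{0\}$ and $\theta$ are $\mathcal H_t$-measurable. If $\mathbb E[X\mid\mathcal H_t]\ge0$, then $\mathbb E[X_+^2\mid\mathcal H_t]\ge c$.

Flipping $s^t$ changes $\xi_t^1$ by at least $1$ and $\xi_t^2$ by at most $\frac34$. Hence $\mathbb E[|X|\mid\mathcal H_t]\ge\frac1{16}$, and so $\mathbb E[X_+\mid\mathcal H_t]\ge\frac1{32}$.

We also use the elementary inequality

$$(a+d)_+^2\ge a^2+2ad+d_+^2\qquad(a\ge0).\tag{14}$$

From now on suppose that

$$\mathbb E_A[F(A(S))]-F(x_*)\le c_0\epsilon/32.\tag{15}$$

We show that this forces $T\ge c\epsilon^{-4}$. Choose $t_*$ with $\sum_{t\le t_*}\pi_t\ge\frac12$ and $\sum_{t\ge t_*}\pi_t\ge\frac12$.

**Step 4: the coordinate $a$.** Put $\phi_t=\mathbb E(a_t+a_t^2)$, and let $t$ be active. On $\{a_t>\frac12\}$ we have $a_{t+1}\ge a_t-\eta_t\epsilon$. On $\{a_t\le\frac12\}$ the upper constraint is not reached, and

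$$a_{t+1}\ge\big(a_t+\kappa\eta_t[(y^{u,1}_{t+1})^2+X_t]\big)_+-C\eta_t\epsilon .$$

Here $X_t=\langle v_t^0,\xi_t\rangle+C\epsilon$ has conditional mean at least $d_t$, by (i). By (14), $\phi_{t+1}\ge\phi_t-C\eta_t\epsilon$ always.

If $\phi_t\le c_0/4$, then $\mathbb P(a_t>\frac12)\le c_0/2$. In that case (14), (ii) and (iii) give

$$\phi_{t+1}\ge\phi_t+\eta_t\big[c(p_t+q_t+\eta_t)-C\epsilon\big].$$

When $\beta_t>\frac12$, the term $\eta_t$ in the bracket is covered by $p_t\ge\frac14$.

Call an active step *accurate* if $p_t+q_t+\eta_t\le\alpha:=C_1\epsilon$, where $C_1$ is large enough to make the bracket nonnegative at all other steps. Once $\phi_t\le c_0/4$, it can decrease only at accurate steps. Since $\phi_0=2$,

$$\phi_t\ge\frac{c_0}4-C\epsilon-C\epsilon\sum_{l<t\text{ accurate}}\eta_l .$$

By (10) and (15), some $t\le t_*$ has $\phi_t\le c_0/8$. Therefore

$$\sum_{t<t_*\text{ accurate}}\eta_t\ge c/\epsilon.\tag{16}$$

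**Step 5: the coordinate $z$.** Every training example has $b_{k_*}=0$. Hence $z_t=Z_te_{k_*}$, where

$$Z_0=0,\qquad Z_{t+1}=\big(Z_t+\kappa\eta_tI_t\langle v_t,\xi_t\rangle\big)_+ .$$

By (i), $Z_t$ is a nonnegative $\mathcal H_t$-submartingale. Thus $\mathbb E[\sum_t\pi_tZ_t\mid\mathcal H_{t_*}]\ge Z_{t_*}/2$. With (10) and (15), this gives $\mathbb EZ_t^2\le\epsilon$ for all $t\le t_*$.

Call an active step $t$ *late* if the union of the windows $W_l$ over active $l<t$ has at least $2N\log N$ elements. Otherwise call it *early*. Every example drawn at an index in this union belongs to $\hat S_t$. For late $t<t_*$, a union bound over the $N$ examples and Markov's inequality give

$$\mathbb P(I_t=0)\le1/N+4\epsilon\le c_0/2 .$$

Accurate steps have $\beta_t\le\sqrt\alpha\le\frac12$. For late accurate $t<t_*$, (i)–(iii) and (14) therefore give

$$\mathbb EZ_{t+1}\ge\mathbb EZ_t+c\eta_tq_t,\qquad\mathbb EZ_{t+1}^2\ge\mathbb EZ_t^2+c\eta_t^2 .$$

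Neither moment decreases at other steps. Summing over the late accurate steps before $t_*$,

$$\sum\eta_tq_t\le C\sqrt\epsilon,\qquad\sum\eta_t^2\le C\epsilon.\tag{17}$$

**Step 6: counting.** Let $\mathcal G$ be any set of accurate steps with $q_t\le\delta$, and let $U=|\bigcup_{t\in\mathcal G}W_t|$. We claim

$$\sum_{t\in\mathcal G}\eta_t\le8+\Big(512\,\alpha U\sum_{t\in\mathcal G}\eta_t^2\Big)^{1/2}+576\,\delta^2U.\tag{18}$$

Each $t\in\mathcal G$ falls into at least one of three classes.

1. *$\sum_{l\in W_t}\gamma_l\le\frac14$.* Then $W_t$ contains every $l\le t$ with $\gamma_l>0$. These steps have total step size at most $8$.
2. *$\sum_{l\in W_t,\,l\ge t^-}\gamma_l>\frac18$.* At most two indices in this sum are active, so its $\beta_l$ sum to more than $\frac1{16}$. Since $p_t\le\alpha$, the sum has at least $1/(256\alpha)$ indices. An index occurs in at most two such sums, so the class has at most $512\alpha U$ steps. Cauchy–Schwarz gives the second term of (18).
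3. *$\sum_{l\in W_t,\,l<t^-}\gamma_l>\frac18$.* Then $|W_t|\ge1/(64\delta^2)$. Select the last step of this class, delete the steps in its window, and repeat. The selected windows are disjoint and cover the class. There are at most $64\delta^2U$ of them, each with total step size at most $9$.

This proves (18).

Apply it first to the early accurate steps, omitting the last early step. Here $\delta=\alpha$, $U\le2N\log N$ and $\sum\eta_t^2\le\alpha\sum\eta_t$. The early accurate steps thus have total step size $O(1+\epsilon^2N\log N)$. This is $o(1/\epsilon)$, because $\epsilon\le N^{-2/5}$.

By (16), the late accurate steps before $t_*$ have total step size at least $c/\epsilon$. By (17), at least half of this total comes from steps with $q_t\le\delta:=C\epsilon^{3/2}$. Apply (18) to those steps, using $U\le T$ and (17):

$$c/\epsilon\le8+C\epsilon\sqrt T+C\epsilon^3T .$$

Hence $T\ge c\epsilon^{-4}$.

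For smaller $T$, (15) fails for every regular $S$. Regular samples have probability at least $\frac12$, so the expected excess risk is at least $c_0\epsilon/64$. This proves Theorem 5. ∎

## D Proof for the Strongly Convex Setting

### D.1 Optimization

*Proof of Theorem 6.* We use the linear weights of Lacoste-Julien, Schmidt and Bach (2012). For a nonnegative sequence write $\Sigma(a)=\sum_{t<T}(t+1)a_t$. Multiplying by $t+1$ and telescoping shows that

$$(t+\Lambda)a_t\le ta_{t-1}+b_t\ \ (t\ge0)\quad\Longrightarrow\quad(\Lambda-2)\Sigma(a)\le\Sigma(b).\tag{19}$$

Below, $C$ does not depend on $\Lambda$, while $C_\Lambda$ may.

Put $E_t=\mathbb E\mathcal E(x_t)$ and $r_t=\mathbb E\|x_t-x_*^S\|^2$. By (2), strong convexity and Young's inequality,

$$r_{t+1}\le(1-\sigma\eta_t/2)r_t-2\eta_tE_t+C\eta_t\delta_t^2+C\eta_t^2 .$$

Here $1-\sigma\eta_t/2=t/(t+2)$. Multiplying by $(t+1)(t+2)$ and summing gives

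$$\Sigma(E)\le C\Sigma(\delta^2)+CT.\tag{20}$$

By convexity, it remains to prove $\Sigma(\delta^2)\le C_\Lambda T$.

For SCSC, the error $y_{t+1}-g_S(x_t)$ equals $(1-\beta_t)(y_t-g_S(x_{t-1}))$ plus a martingale difference of norm at most $C_\Lambda/(t+1)$. Since $1-\beta_t=t/(t+\Lambda)$,

$$(t+\Lambda)\delta_t^2\le t\delta_{t-1}^2+C_\Lambda/(t+1).$$

The claim follows from (19).

For SCGD, $y_{t+1}=\sum_{l\le t}w_{l,t}g_{\omega_{j_l}}(x_l)$, and the weights sum to one. Define

$$J_t=\sum_{l\le t}w_{l,t}^2,\qquad\bar E_t=\sum_{l\le t}w_{l,t}E_l,\qquad Q_t=\sum_{l\le t}w_{l,t}\mathbb E\|x_t-x_l\|^2 .$$

Separating the martingale part of $y_{t+1}$ gives

$$\delta_t^2\le2V_gJ_t+2L_g^2Q_t.\tag{21}$$

We have $J_t\le(1-\beta_t)J_{t-1}+\beta_t^2$ and $\bar E_t=(1-\beta_t)\bar E_{t-1}+\beta_tE_t$. By (19), $\Sigma(J)\le C_\Lambda T$ and $\Sigma(\bar E)\le2\Sigma(E)$.

To bound $Q_t$, apply (2) with $u=x_l$. Convexity gives $\mathbb E\langle x_l-x_t,\nabla F_S(x_t)\rangle\le E_l$. Average with the weights $w_{l,t}$, and use $w_{l,t+1}=(1-\beta_{t+1})w_{l,t}$ and $(t+1)\eta_t\le4/\sigma$:

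$$(t+1+\Lambda)Q_{t+1}\le(t+1)Q_t+C\Big(\bar E_t+Q_t+\delta_t^2+\frac1{t+1}\Big).$$

Since $Q_0=0$, (19), (20) and (21) yield

$$(\Lambda-2)\Sigma(Q)\le C\Sigma(Q)+C_\Lambda T .$$

Choose $\Lambda\ge C+3$. Then $\Sigma(Q)\le C_\Lambda T$, and (21) gives the claim. ∎

### D.2 Generalization

*Proof of Theorem 7.* Let $u$ minimize $\bar F=\mathbb E_SF_S$ over $\mathcal X$, and put $\Delta=\nabla F_S(u)-\nabla\bar F(u)$. The point $u$ is deterministic and $\Delta$ is centered. The Efron–Stein inequality and Lemma 2(a) give

$$\mathbb E\|\Delta\|^2\lesssim1/n+1/m .$$

For $x\in\mathcal X$, optimality gives $a:=\langle\nabla\bar F(u),x-u\rangle\ge0$. Strong convexity of $F_S$ and Young's inequality give

$$a+\frac\sigma4\|x-u\|^2\le F_S(x)-F_S(u)+\frac{\|\Delta\|^2}\sigma\le\mathcal E(x)+\frac{\|\Delta\|^2}\sigma .$$

Since $\frac L2\|\cdot\|^2-\bar F$ is convex,

$$\bar F(x)-\bar F(u)\le a+\frac L2\|x-u\|^2\lesssim\mathcal E(x)+\|\Delta\|^2 .$$

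By (4), $F(x)-F(x_*)\le\bar F(x)-\bar F(u)+C/m$. Set $x=A(S)$, take expectations, and apply Theorem 6. ∎
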